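# A Square-Root Law for Online Setpoint Tracking with Flexible Loads

Claude

*Autonomous unpublished manuscript*

***Abstract*—Flexible loads can follow a power setpoint only for as long as their comfort allows. We compare an online aggregator with a clairvoyant one that knows all future setpoints and load responses, and that keeps the accumulated adjustment of every load inside a comfort band. We prove that if the online aggregator may widen the bands by a factor $\alpha$, then its optimal regret per round is of order $1/\alpha^2$. The upper bound holds for arbitrary sequences of setpoints and responses, accommodates a sparsity regularizer, and does not depend on the number of loads or on how they differ. Lyapunov methods guarantee order $1/\alpha$, and we show that the standard one cannot attain the optimal rate.**

## I. Introduction

Wind and solar generation must be balanced from minute to minute, and flexible loads can supply part of this balancing through Demand Response (DR). A load can depart from its nominal consumption only for a limited time. An aggregator must therefore choose which loads carry each adjustment, without knowing what will be requested next or which loads will be available.

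Lesage-Landry and Taylor [1] posed this task as Online Convex Optimization (OCO). Their objective combines the squared tracking error, a sparsity regularizer, and a mean-regularizer that protects comfort. Their regret is measured against the best fixed signal. However, a fixed signal with zero mean does nothing, so this benchmark cannot both follow a changing setpoint and preserve comfort. This leaves the question of how close an online aggregator can come to the best *time-varying* dispatch.

We answer this question up to constant factors. Our benchmark knows the future and keeps the accumulated adjustment of each load inside a band. The online aggregator has the same power limits and bands that are $\alpha$ times wider. For the squared tracking error, total rating $P$, and $T\gtrsim\alpha^3$ rounds, the optimal worst-case regret is

$$\Theta\left(P^2T/\alpha^2\right).$$

Thus an excess loss of $\varepsilon P^2$ per round requires a widening of order $1/\sqrt{\varepsilon}$, and this widening suffices for every population of loads.

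The difficulty is that the tracking loss depends only on the total adjustment. With $N$ loads it is flat in $N-1$ directions, and the clairvoyant can use these directions to move energy between loads ahead of need. Our algorithm assigns a price to the accumulated adjustment of each load and smooths the clairvoyant's optimal cost with respect to these prices. The smoothing radius shrinks wherever many loads have similar prices.

### A. Related work

The framework of [1] was extended to partial feedback in [2]. Dynamic regret bounds allow a time-varying benchmark [3] and have been applied to DR [4]. They grow with the variation of the benchmark, which is linear in $T$ for a persistent regulation signal. Asgari and Neely [5] obtain optimal regret for storage control against a class of causal policies, rather than against a clairvoyant.

Causal dispatch cannot use all the flexibility available to a clairvoyant [6], [7], [8]. The standard way to control the gap is drift-plus-penalty [9], which has been applied to storage [10] and to power balancing with many devices [11]. Its optimality gap is inversely proportional to the storage size. The drift argument is pathwise, and in our model it gives order $1/\alpha$ per round.

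A square-root tradeoff was found by Berry and Gallager [12] for a queue with stationary random inputs. Neely [13] attained it, up to a logarithm, for several queues with i.i.d. inputs. Among adversarial models, the closest is the variable-processor cup game [14]. It has identical cups and no loss function, and Kuszmaul and Narayanan [15] determined its optimal tradeoff between time and backlog.

We borrow several ideas. The use of a quadratic potential together with a pairwise one appears in [15], as does the adversarial move that separates two equal cups. Sellke [16] built an online algorithm from the concave conjugate of a work function. Smoothing by random perturbation is used in [17] and [1].

### B. Contributions

Our model differs from that of [1] in two ways besides the benchmark. The current setpoint and responses are observed before dispatch, an assumption that Corollary 1 relaxes. Also, the regularizers act on delivered power, and comfort is a hard constraint. Our contributions are:

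- We bound the regret against the clairvoyant by $O(T/\alpha^2)$, uniformly in the number of loads (Section III). To our knowledge, this is the first square-root law for multi-load dispatch with adversarial inputs;
- We give the algorithm that attains this bound, based on a smoothing that adapts to the clustering of prices (Section IV);
- We prove matching lower bounds, and show that drift-plus-penalty can suffer regret of order $T/\alpha^{4/3}$ (Section V).

## II. Background

Rounds are indexed by $t=1,\dots,T$ and loads by $j,k,l\in\{1,\dots,N\}$. The mean over the first $t$ rounds is written $\langle\cdot\rangle_t$. We write $\mathbf 1$ for the all-ones vector, $\mathbf b_k$ for the $k$th standard basis vector, and $(a)_+=\max\{a,0\}$. The letter $C$ denotes positive absolute constants.

We use two standard results.

### A. Minimax theorem

Let a continuous function on a product of two compact convex sets be convex in its first argument and concave in its second. Then its min-max equals its max-min [18]. Any solution of the min-max problem forms a saddle point with any solution of the max-min problem.

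### B. Minimum-cost circulations

A feasible circulation in a capacitated network has minimum cost if and only if its residual network has no simple directed cycle of negative cost [19, Ch. 9].

## III. Setpoint tracking formulation

### A. Setpoint tracking loss function

Load $k$ has a rating $p_k>0$, and $P=\sum_kp_k$. In round $t$, the aggregator observes the responses $c_t(k)\in[0,p_k]$ and a tracking loss $\ell_t:[-P,P]\to\mathbb R$. It then sends a signal $\boldsymbol\mu_t\in[-1,1]^N$. The resulting adjustments $u_t(k)=c_t(k)\mu_t(k)$ range over

$$\mathcal U_t=\prod_k[-c_t(k),c_t(k)],$$

and the tracking loss is $\ell_t(\mathbf 1^{\mathrm T}\mathbf u_t)$. The responses and losses may vary arbitrarily, subject to the following.

**Assumption 1.** *Either every $\ell_t$ is $L$-Lipschitz and $\sigma$-strongly convex, or every $\ell_t$ has the form $\ell_t(a)=L|s_t-a|$. In the second case we set $\sigma=\infty$.*

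The squared error $\ell_t(a)=(s_t-a)^2$ with a setpoint $|s_t|\le P$ satisfies this with $L=4P$ and $\sigma=2$.

### B. Regularizers

*1) Sparsity regularizer:* For a weight $\lambda\in[0,L]$, the total loss is

$$F_t(\mathbf u)=\ell_t(\mathbf 1^{\mathrm T}\mathbf u)+\lambda\|\mathbf u\|_1. \tag{1}$$

A larger weight would make $\mathbf u=\mathbf 0$ optimal in every round.

*2) Mean constraint:* The *drift* of the loads is $\mathbf x_t=\sum_{i\le t}\mathbf u_i=t\langle\mathbf u\rangle_t$. Load $k$ has a comfort band $e_k>0$. An algorithm has *comfort factor* $\alpha$ if, on every input,

$$|x_t(k)|\le\alpha e_k\quad\text{for all }t,k. \tag{2}$$

*3) Regret:* A plan $\mathbf v_1,\dots,\mathbf v_T$ is *admissible* if $\mathbf v_t\in\mathcal U_t$ and its drift $\mathbf y_t=\sum_{i\le t}\mathbf v_i$ satisfies $|y_t(k)|\le e_k$ for all $t,k$. The regret is

$$R_T=\sum_{t=1}^TF_t(\mathbf u_t)-\min_{\mathbf v\text{ admissible}}\sum_{t=1}^TF_t(\mathbf v_t). \tag{3}$$

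### C. Regret bound

Let $\kappa=1$ if $\lambda=0$, and $\kappa=\lceil L/\lambda\rceil$ otherwise.

**Theorem 1** (Square-root law)**.** *Suppose Assumption 1 holds. For every $N$, all ratings and bands, and every $\alpha\ge1$, there is a deterministic online algorithm with comfort factor $\alpha$ such that, for every input and every $T$,*

$$R_T\le C\left(\kappa LP+\frac{L^2}{\sigma}\right)\frac{T}{\alpha^2}. \tag{4}$$

*In particular, for $\lambda=0$ the regret is at most $CP^2T/\alpha^2$ for the squared error and $CLPT/\alpha^2$ for the absolute error.*

The proof is given in Section IV.

**Remark 1.** *Choosing $\alpha=T^{1/3}$ makes both the regret and the drift $O(T^{1/3})$, whereas the drift-plus-penalty bounds balance at $\sqrt T$. Choosing $\alpha=\sqrt T$ makes the total regret bounded.*

In [1], $s_t$ and $\mathbf c_t$ are revealed only after the decision. Forecast errors are then unavoidable, and they enter the bound additively. Let $\operatorname{rms}$ denote the root mean square over $t\le T$.

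**Corollary 1** (Tracking from forecasts)**.** *Suppose the aggregator knows only nominal responses $\bar{\mathbf c}>\mathbf 0$ and forecasts $|\hat s_t|\le P=\|\bar{\mathbf c}\|_1$. Let $\Delta_t=|s_t-\hat s_t|+\|\mathbf c_t-\bar{\mathbf c}\|_1$, and fix $\tau_1,\dots,\tau_N>0$. The aggregator can ensure $|\langle\boldsymbol\mu\rangle_t(k)|\le\alpha\tau_k/t$ for all $t,k$, and*

$$\operatorname{rms}(s_t-\mathbf c_t^{\mathrm T}\boldsymbol\mu_t)\le\operatorname{rms}(s_t-\mathbf c_t^{\mathrm T}\boldsymbol\mu_t^*)+2\operatorname{rms}(\Delta_t)+CP/\alpha$$

*for every sequence $\boldsymbol\mu^*_t\in[-1,1]^N$ with $|\langle\boldsymbol\mu^*\rangle_t(k)|\le\tau_k/t$ for all $t,k$.*

*Proof.* Apply Theorem 1 to the squared error with data $\hat s_t$ and $\bar{\mathbf c}$, taking $\lambda=0$ and $e_k=\tau_k\bar c(k)$. For any signal, the true and nominal errors differ by at most $\Delta_t$. The claim follows from the triangle inequality. □

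## IV. Smoothed work function algorithm

### A. Normalization

Number the loads in nonincreasing order of $e_k/p_k$, so that

$$e_jp_k\le e_kp_j\quad\text{for }j>k. \tag{5}$$

If $\lambda>0$, increase $L$ by at most a factor of two so that $L=\kappa\lambda$. Fix an integer $n\ge1$ and let $m=\kappa n$.

Let $\hat\ell_t:\mathbb R\to\mathbb R$ be the maximum of the affine functions that lie below $\ell_t$ on $[-P,P]$ and have slope $iL/m$ for an integer $|i|\le m$. On $[-P,P]$,

$$0\le\ell_t-\hat\ell_t\le\frac{L^2}{8\sigma m^2}. \tag{6}$$

This is immediate for the absolute error. In the strongly convex case, take a subgradient $\gamma\in[-L,L]$ at $a$ and an allowed slope $\theta$ with $|\theta-\gamma|\le L/(2m)$. Then $\ell_t(b)\ge\ell_t(a)+\theta(b-a)-(\theta-\gamma)^2/(2\sigma)$ for all $b\in[-P,P]$, which gives (6). Let $\hat F_t$ be (1) with $\hat\ell_t$ in place of $\ell_t$.

From here on, we measure adjustments and bands in units of $P/n$, and losses in units of $LP/(mn)$. In these units,

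- $\sum_kp_k=n$ and $\lambda\in\{0,n\}$;
- each $\hat\ell_t$ is convex and piecewise linear, with integer slopes in $[-m,m]$.

### B. Work function

For a vector of prices $\mathbf q\in\mathbb R^N$, define

$$W_t(\mathbf q)=\min_{\mathbf v_1,\dots,\mathbf v_t\text{ admissible}}\left\{\sum_{i\le t}\hat F_i(\mathbf v_i)+\mathbf q^{\mathrm T}\mathbf y_t\right\},\qquad g_t(\mathbf q)=\min_{\mathbf u\in\mathcal U_t}\left\{\hat F_t(\mathbf u)+\mathbf q^{\mathrm T}\mathbf u\right\},$$

with $W_0=0$. Both functions are known at the start of round $t$. Removing the last round of an admissible plan leaves an admissible plan, so

$$W_t\ge W_{t-1}+g_t. \tag{7}$$

**Lemma 1** (Kinks of the work function)**.** *The function $W_t$ is concave and $e_k$-Lipschitz in $q_k$. It is affine on each cell of the arrangement of hyperplanes $\{q_k=i\}$ and $\{q_j-q_k=i\lambda\}$, where $i\in\mathbb Z$ and $j\ne k$.*

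*Proof.* The first claim holds because $W_t$ is a minimum of affine functions whose slopes satisfy $|y_t(k)|\le e_k$.

Up to a constant, $W_t(\mathbf q)$ is the minimum cost of a circulation in the following network. Its nodes are a hub, the rounds $i\le t$, and the pairs $(k,i)$.

- Parallel arcs from the hub to round $i$ represent the linear pieces of $\hat\ell_i$ and have integer unit costs.
- Round $i$ and node $(k,i)$ are joined by two opposite arcs of capacity $c_i(k)$ and unit cost $\lambda$.
- For $i<t$, an arc of zero cost from $(k,i)$ to $(k,i+1)$ carries $y_i(k)\in[-e_k,e_k]$.
- A terminal arc of unit cost $q_k$ from $(k,t)$ to the hub carries $y_t(k)\in[-e_k,e_k]$.

A simple residual cycle uses at most two arcs at the hub. Its cost is therefore independent of $\mathbf q$, or equal to $\pm q_k$ plus an integer, or equal to $q_j-q_k$ plus an integer multiple of $\lambda$. The sign of each such cost is constant on an open cell. By Section II-B, one circulation is optimal throughout the cell. □

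### C. Adaptive smoothing

We smooth $W_t$ by perturbing the prices. The perturbation biases $g_t$ only through loads that are close to being marginal. With a radius of order one, the bias is $O(1)$ if the prices are evenly spread. If the prices cluster, it can be of order $n$, which would give only the rate $1/\alpha$. We therefore shrink the radius inside clusters.

Let $\chi(z)=z$ if $\lambda=0$, and $\chi(z)=\frac n4\sin(\pi z/n)$ if $\lambda=n$. In both cases $\chi$ is odd, vanishes exactly on $\lambda\mathbb Z$, and satisfies

$$|\chi'|\le1,\qquad|\chi''|\le4,\qquad|\chi(a+b)|\le|\chi(a)|+|\chi(b)|. \tag{8}$$

Let $K(d)=d^{-1/2}(1+d)^{-1}$ for $d>0$. This kernel is decreasing and has integral $\pi$. The radius $r_k=r_k(\mathbf q)$ of load $k$ is the solution $r\in(0,1/4)$ of

$$r\left[4+\sum_{l\le k}p_l\,K\!\left(\sqrt{r^2+\chi(q_k-q_l)^2}\right)\right]=1. \tag{9}$$

Write $w_{lk}$ for the $l$th term of the sum at $r=r_k$. Given a direction $\boldsymbol\nu\in\mathbb R^N$, let dots denote derivatives along the line $\mathbf q+\tau\boldsymbol\nu$, and set

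$$D_k=4\nu_k^2+\sum_{l<k}w_{lk}(\nu_k-\nu_l)^2.$$

**Lemma 2** (Smoothing radii)**.** *Equation (9) has a unique solution in $(0,1/4)$. It is smooth in $\mathbf q$ and is at least $(n+2)^{-2}$. Moreover:*

*(a) $|\dot r_k|\le6r_k\sum_{l<k}w_{lk}|\nu_k-\nu_l|$, $\;\dot r_k^2\le36r_kD_k$, and $|\ddot r_k|\le1050D_k$.*

*(b) If $j<k$, $r=\max\{r_j,r_k\}$ and $|\chi(q_j-q_k)|\le3r$, then $(\nu_j-\nu_k)^2\le16r(D_j+D_k)$.*

*(c) For every $\theta\in\mathbb R$, $\;\sum_{k:\,|\chi(q_k-\theta)|\le r_k}p_kr_k\le14$.*

The proof is in Section A of the appendix.

Let $\xi_0,\dots,\xi_N$ be independent and uniform on $[-\frac12,\frac12]$, and let $\zeta_k=\xi_0+\xi_k$. For a function $G$ of the prices, define

$$\mathcal S[G](\mathbf q)=\mathbb E\,G(\mathbf z),\qquad z_k=q_k+r_k(\mathbf q)\zeta_k. \tag{10}$$

The operator $\mathcal S$ is linear and monotone. We have $\mathbb E\mathbf z=\mathbf q$ and $|z_k-q_k|\le r_k$.

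**Lemma 3** (Smoothing bias)**.** *For every $t$, $\mathcal S[g_t]\ge g_t-14$.*

*Proof.* Let $\mathbf u^*$ attain $g_t(\mathbf q)$. By first-order optimality, $\hat\ell_t$ has a subgradient $-\theta$ at $\mathbf 1^{\mathrm T}\mathbf u^*$ such that $\mathbf u^*$ minimizes $\lambda\|\mathbf u\|_1+(\mathbf q-\theta\mathbf 1)^{\mathrm T}\mathbf u$ over $\mathcal U_t$. Replacing $\hat\ell_t$ by the corresponding tangent line gives

$$g_t(\mathbf z)\ge\text{const}-\sum_kc_t(k)\big(|z_k-\theta|-\lambda\big)_+,$$

with equality at $\mathbf z=\mathbf q$. If $|\chi(q_k-\theta)|>r_k$, the $k$th term is affine on $[q_k-r_k,q_k+r_k]$, and averaging does not change it. Otherwise averaging changes it by at most $p_kr_k$. Lemma 2(c) completes the proof. □

We next add convex terms that outweigh the concavity of $\mathcal S[W_t]$. Let $\phi$ be the piecewise linear interpolant of $z^2$ at the integers. Let $\psi$ be the even function with $\psi(0)=\psi'(0)=0$ and $\psi''=K(|\chi|)$, which is locally integrable. Define

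$$\Phi(\mathbf q)=\sum_ke_k\phi(q_k),\qquad h(\mathbf q)=\sum_ke_k\Big[2q_k^2+\sum_{l<k}p_l\,\psi(q_k-q_l)\Big],$$

$$H_t=\Lambda h+\mathcal S[\Phi+W_t],\qquad\Lambda=4100. \tag{11}$$

**Lemma 4** (Convexity of the potential)**.** *For every $t\ge0$, $H_t$ is convex. On $\mathcal Q=[-2m,2m]^N$, it is $C_0me_k$-Lipschitz in $q_k$, where $C_0=61\Lambda$.*

The proof is in Section B of the appendix.

### D. Algorithm

The Smoothed Work Function (`SWF`) algorithm uses the update

$$\mathbf u_t\in\arg\min_{\mathbf u\in\mathcal U_t}\;\max_{\mathbf q\in\mathcal Q}\left\{\hat F_t(\mathbf u)+\mathbf q^{\mathrm T}(\mathbf x_{t-1}+\mathbf u)-H_t(\mathbf q)\right\}. \tag{12}$$

It is summarized in Fig. 1.

> **Parameters:** ratings, bands, $L$, $\lambda$ and $\alpha\ge C_0\kappa$.
>
> **Initialization:** Set $n=\lfloor\alpha/(C_0\kappa)\rfloor$ and $\mathbf x_0=\mathbf 0$, and normalize as in Section IV-A.
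>
> **for** $t=1,2,\dots$ **do**
> 1. Observe $\ell_t$ and $\mathbf c_t$, and form $H_t$ from (11).
> 2. Compute $\mathbf u_t$ from (12).
> 3. Send $\mu_t(k)=u_t(k)/c_t(k)$, or $0$ if $c_t(k)=0$.
> 4. Set $\mathbf x_t=\mathbf x_{t-1}+\mathbf u_t$.
>
> **end for**

Fig. 1. `SWF` algorithm for setpoint tracking

*Proof of Theorem 1.* First suppose $\alpha\ge C_0\kappa$, and run `SWF`. Then $\alpha/(2C_0)\le m\le\alpha/C_0$. By Lemma 4 and the minimax theorem, (12) has a saddle point $(\mathbf u_t,\mathbf q)$.

*Comfort.* We show by induction that $|x_t(k)|\le C_0me_k$. Suppose $x_t(k)>C_0me_k$. By Lemma 4, the objective at $\mathbf u_t$ is strictly increasing in $q_k$, so $q_k=2m$. Since $\hat\ell_t$ is $m$-Lipschitz, the objective at $\mathbf q$ is then strictly increasing in $u(k)$ for $u(k)\ge0$. Hence $u_t(k)\le0$ and $x_t(k)\le x_{t-1}(k)$, which contradicts the induction hypothesis. The lower limit is symmetric. This proves (2).

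*Regret.* Let $V_t=\max_{\mathbf q\in\mathcal Q}\{\mathbf q^{\mathrm T}\mathbf x_t-H_t(\mathbf q)\}$. Inequality (7) and Lemma 3 give $H_t\ge H_{t-1}+g_t-14$. Exchanging the minimum and maximum in (12), we obtain

$$\hat F_t(\mathbf u_t)+V_t=\max_{\mathbf q\in\mathcal Q}\left\{g_t(\mathbf q)+\mathbf q^{\mathrm T}\mathbf x_{t-1}-H_t(\mathbf q)\right\}\le V_{t-1}+14. \tag{13}$$

The radii are even functions of $\mathbf q$ and the noise is symmetric. Hence $H_0$ is even as well as convex, and $V_0=-H_0(\mathbf 0)$. By Jensen's inequality,

$$V_T\ge-H_T(\mathbf 0)=V_0-\mathcal S[W_T](\mathbf 0)\ge V_0-W_T(\mathbf 0).$$

Summing (13) yields $\sum_t\hat F_t(\mathbf u_t)\le W_T(\mathbf 0)+14T$. Because $\hat F_t\le F_t$, the value $W_T(\mathbf 0)$ is at most the clairvoyant's loss. Returning to the original units and using (6),

$$R_T\le\left(14\kappa LP+\frac{L^2}{8\sigma}\right)\frac{T}{m^2},$$

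which implies (4).

Now suppose $\alpha<C_0\kappa$. If $\lambda=0$, take $\mathbf u_t=\mathbf 0$. The regret per round is then at most $LP\le C_0^2LP/\alpha^2$. If $\lambda>0$, run the algorithm for $\lambda=0$. Ignoring the regularizer adds at most $\lambda P=LP/\kappa\le C_0^2\kappa LP/\alpha^2$ per round. □

**Remark 2.** *One minimum-cost circulation gives the value and a supergradient of $W_t$ at a point, so (12) can be solved approximately by sampling the noise. The exact minimizer satisfies $|x_t(k)|\le C_0me_k$, so this constraint may be imposed explicitly. An error $\varepsilon$ in the objective then adds $\varepsilon$ to the right-hand side of (13).*

## V. Lower bounds

We return to the original units and take $\lambda=0$.

**Theorem 2** (Optimality)**.** *There is an absolute constant $C$ such that the following holds for all $\alpha\ge1$ and $T\ge C\alpha^3$. In each setting below, every online algorithm with comfort factor $\alpha$, possibly randomized, has an input on which its expected regret is at least:*

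*(a) $P^2T/(C\alpha^2)$, for the squared error and any number of identical loads with $c_t(k)=p_k=e_k$;*

*(b) $LPT/(C\alpha^2)$, for the absolute error and $\lceil2\alpha+3\rceil$ identical loads with $p_k=e_k$, even if the clairvoyant tracks every setpoint exactly;*

*(c) $LPT/(C\alpha)$, for one load with $p_1=e_1$, if Assumption 1 is dropped and the $\ell_t$ may be arbitrary $L$-Lipschitz linear functions.*

The proof is in Section C of the appendix. Parts (a) and (b) match Theorem 1. Part (c) shows that no result covering all convex losses can improve on the rate $1/\alpha$.

The gain also cannot come from a sharper analysis of drift-plus-penalty. For identical loads and the squared error, that rule is

$$\mathbf u_t\in\arg\min_{\mathbf u\in\mathcal U_t}\left\{(s_t-\mathbf 1^{\mathrm T}\mathbf u)^2+2\gamma\,\mathbf x_{t-1}^{\mathrm T}\mathbf u\right\}, \tag{14}$$

with any deterministic tie-breaking.

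**Proposition 1.** *Let $N\ge8$, $p_k=e_k=1$ and $\gamma=N^{-2}$. The smallest comfort factor $\alpha$ of (14) lies between $N^3$ and $2N^3+1$. There is an input that the clairvoyant tracks exactly and on which*

$$R_T\ge\frac{T-7N^3}{76N^2}.$$

*For $T\ge14N^3$, this is at least $P^2T/(C\alpha^{4/3})$.*

The proof is in Section D of the appendix.

## VI. Conclusion

We have determined the order of the tradeoff between comfort and tracking performance when an aggregator competes with a clairvoyant. Widening the comfort bands by a factor $\alpha$ reduces the worst-case value of foresight to order $1/\alpha^2$ per round, however numerous or diverse the loads are. The constants in our proof are large, and the algorithm uses the individual responses. We do not know whether the factor $\kappa$ is necessary, or whether the same rate is attainable with aggregate feedback on time-varying responses.

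## Appendix

### A. Proof of Lemma 2

Direct differentiation gives

$$-\frac{dK'(d)}{K(d)}=\frac12+\frac d{1+d}\le\frac32,\qquad0\le\frac{d^2K''(d)}{K(d)}\le4.$$

Also $K(4d)\ge K(d)/8$. For $0<r\le1/4$, let $f(r,z)=rK(d)$ with $d=\sqrt{r^2+z^2}\ge r$. We claim that

$$\partial_rf\ge\frac{K(d)}4,\qquad|\partial_zf|\le\frac32K(d),\qquad\|\nabla^2f\|\le\frac{7K(d)}r. \tag{15}$$

The first bound follows from $\partial_rf\ge K(d)\big(1-(\frac12+d)r^2/d^2\big)\ge K(d)(\frac12-r)$. The second follows from $|\partial_zf|\le r|K'(d)|$. For the third, the Hessian of the radial function $K(d)$ has eigenvalues $K''(d)$ and $K'(d)/d$. Hence $\|\nabla^2f\|\le4rK(d)/d^2+2|K'(d)|\le7K(d)/r$.

The left-hand side of (9) is

$$\Gamma_k(r)=4r+\sum_{l\le k}p_lf\big(r,\chi(q_k-q_l)\big).$$

It is strictly increasing on $(0,1/4]$, exceeds $1$ at $r=1/4$, and is at most $4r+n\sqrt r\le(n+2)\sqrt r$. This gives existence, uniqueness and the lower bound. At the solution,

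$$\sum_{l\le k}w_{lk}\le\frac1{r_k},\qquad\partial_r\Gamma_k\ge\frac1{4r_k}. \tag{16}$$

Smoothness follows from the implicit function theorem.

*(a)* Let $\delta_l=\nu_k-\nu_l$. Differentiating $\Gamma_k=1$ along the line and using (8), (15) and (16),

$$\frac{|\dot r_k|}{4r_k}\le\frac32\sum_{l\le k}w_{lk}|\delta_l|.$$

This is the first bound. The second follows from the Cauchy–Schwarz inequality and (16). Differentiating again,

$$\frac{|\ddot r_k|}{4r_k}\le\sum_{l\le k}w_{lk}\left[\frac7{r_k}\big(\dot r_k^2+\delta_l^2\big)+6\delta_l^2\right].$$

Therefore $|\ddot r_k|\le28(36D_k+D_k)+6D_k\le1050D_k$.

*(b)* For $1\le l\le j$, let $d_l=\sqrt{r^2+\chi(q_j-q_l)^2}$ and $\omega_l=p_lK(d_l)$. Also set $\omega_0=4$ and $\nu_0=0$. Since $r\ge r_j$, we have $\omega_l\le w_{lj}$ for $l\ge1$, and $\sum_{l=0}^j\omega_l=\Gamma_j(r)/r\ge1/r$. By (8),

$$\sqrt{r_k^2+\chi(q_k-q_l)^2}\le d_l+3r\le4d_l,$$

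so $\omega_l\le8w_{lk}$ for $l\ge1$. It follows that

$$\frac{(\nu_j-\nu_k)^2}{r}\le2\sum_{l=0}^j\omega_l\left[(\nu_j-\nu_l)^2+(\nu_k-\nu_l)^2\right]\le2D_j+16D_k.$$

*(c)* For $\rho\in\{1/4,1/8,\dots\}$, let $I_\rho$ contain the indices in the sum with $\rho/2<r_k\le\rho$. If $I_\rho$ is nonempty, let $k$ be its largest element. Every $l\in I_\rho$ has $|\chi(q_k-q_l)|\le2\rho$ by (8). Hence $w_{lk}\ge p_lK(4\rho)\ge p_l/(4\sqrt\rho)$. By (16), $\sum_{l\in I_\rho}p_l\le8/\sqrt\rho$, so $I_\rho$ contributes at most $8\sqrt\rho$. The sum over $\rho$ is $4/(1-2^{-1/2})<14$. □

### B. Proof of Lemma 4

*1) Form of the Hessian.* Let $G=-W_t$. By Lemma 1, $\nabla G$ is constant on each cell. By continuity and convexity, it jumps across a facet by a nonnegative multiple of the facet's normal, which is $\mathbf b_k$ or $\mathbf b_j-\mathbf b_k$. In the first case the multiple is at most $2e_k$, which is exactly the jump of $e_k\phi'$ at an integer.

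Convolve $G$ and $\Phi$ with a product of identical smooth densities supported on $[-\eta,\eta]$, where $2\eta\le(n+2)^{-2}$. We keep the names $G$, $\Phi$ and $\phi$. It suffices to prove both claims for these smooth functions, since both survive the limit $\eta\to0$. We now have $|\partial_kG|\le e_k$ and

$$\nabla^2G(\mathbf z)=\sum_{j<k}a_{jk}(\mathbf z)(\mathbf b_j-\mathbf b_k)(\mathbf b_j-\mathbf b_k)^{\mathrm T}+\sum_ka_k(\mathbf z)\mathbf b_k\mathbf b_k^{\mathrm T}. \tag{17}$$

Here $0\le a_k(\mathbf z)\le e_k\phi''(z_k)$, and $a_{jk}=a_{kj}\ge0$ vanishes unless $|\chi(z_j-z_k)|\le2\eta$.

*2) Two averaging estimates.* Fix $\mathbf q$, let $\mathbf z$ be as in (10), and let $A_{jk}=\mathbb E\,a_{jk}(\mathbf z)$. The derivative of $\partial_kG(\mathbf z)$ with respect to any one of the variables $\xi_i$ has mean at most $2e_k$ in absolute value. Indeed, integrating over $\xi_i$ leaves a difference of two values of $\partial_kG$. Applying this to $\xi_k$ and to $\xi_0$ gives

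$$r_k\sum_{j\ne k}A_{jk}\le r_k\,\mathbb E\,\partial_{kk}G\le2e_k,\qquad r_k\,\mathbb E\,\partial_{kk}G-\sum_{j\ne k}r_jA_{jk}\ge-2e_k.$$

Consequently,

$$\sum_{j\ne k}A_{jk}(r_j+r_k)\le6e_k. \tag{18}$$

This estimate, which relies on the common noise $\xi_0$, is what removes the dependence on $N$.

Next, $|z_k-q_k|\le1/4$ and $\eta\le1/8$ imply $|\phi'(z_k)-\phi'(q_k)|\le2$. Since $\mathbb E\zeta_k=0$ and $|\zeta_k|\le1$,

$$\big|\mathbb E\left[\zeta_k\,\partial_k(G-\Phi)(\mathbf z)\right]\big|\le3e_k. \tag{19}$$

*3) Convexity.* Along the line $\mathbf q+\tau\boldsymbol\nu$, we have $\dot z_k=\nu_k+\dot r_k\zeta_k$ and $\ddot z_k=\ddot r_k\zeta_k$. The last sum in (17) is dominated by $\nabla^2\Phi$. The chain rule and (19) therefore give

$$\frac{d^2}{d\tau^2}\mathcal S[G-\Phi]\le3\sum_{j<k}A_{jk}\left[(\nu_j-\nu_k)^2+\dot r_j^2+\dot r_k^2\right]+3\sum_ke_k|\ddot r_k|.$$

If $A_{jk}>0$, then $|\chi(q_j-q_k)|\le r_j+r_k+2\eta\le3\max\{r_j,r_k\}$. By Lemma 2(a) and (b), the bracket is then at most $52(r_j+r_k)(D_j+D_k)$. Using (18),

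$$\frac{d^2}{d\tau^2}\mathcal S[G-\Phi]\le(3\cdot52\cdot6+3\cdot1050)\sum_ke_kD_k\le\Lambda\sum_ke_kD_k.$$

Along the same line, $h$ has a locally absolutely continuous derivative. Since $K$ is decreasing, $p_l\psi''(q_k-q_l)\ge w_{lk}$. Hence $\ddot h\ge\sum_ke_kD_k$ almost everywhere, with pairs such that $\nu_k=\nu_l$ contributing zero to both sides. Thus $H_t=\Lambda h-\mathcal S[G-\Phi]$ is convex on every line.

*4) Lipschitz bound.* We first check that $|\psi'(z)|\le52\kappa$ for $|z|\le4m$. If $\lambda=0$, then $|\psi'|\le\pi$. If $\lambda=n$, then $|\chi(z)|\ge\frac12\operatorname{dist}(z,n\mathbb Z)$. In that case $\psi''$ has integral at most $4\pi<13$ over each period, and $[0,4m]$ consists of $4\kappa$ periods. By (5), on $\mathcal Q$,

$$|\partial_kh|\le8me_k+52\kappa\Big(e_k\sum_{l<k}p_l+\sum_{j>k}e_jp_k\Big)\le60me_k.$$

Lemma 2(a) with $\boldsymbol\nu=\mathbf b_k$ gives $|\partial_kr_k|\le6$, and $|\partial_kr_j|\le6p_kr_jK(r_j)\le3p_k$ for $j>k$. For $j<k$, the radius $r_j$ does not depend on $q_k$. Also $|\partial_k(G-\Phi)(\mathbf z)|\le(4m+3)e_k$ when $\mathbf q\in\mathcal Q$. By the chain rule, (19) and (5),

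$$\big|\partial_k\mathcal S[G-\Phi]\big|\le(4m+3)e_k+18e_k+9\sum_{j>k}e_jp_k\le34me_k.$$

Hence $|\partial_kH_t|\le(60\Lambda+34)me_k\le C_0me_k$. □

### C. Proof of Theorem 2

We draw the input at random, independently of the algorithm. A lower bound on the average regret then holds for some fixed input.

Let $M=\lceil2\alpha+2\rceil$. Let $Z_0$ be uniform on $\{1,\dots,M\}$, and let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. Set $Z_b=Z_{b-1}+\epsilon_b$ if this lies in $\{1,\dots,M\}$, and $Z_b=Z_{b-1}$ otherwise. Each $Z_b$ is uniform, so each step is blocked with probability $1/M$.

Suppose $X_b\in[-\alpha,\alpha]$ is independent of $\epsilon_b$. Let $Y_b=X_b-\epsilon_b$ and $Y_0=0$. Then $|Y_b|\le M/2$ and $\mathbb E[-Y_b\epsilon_b]=1$, so $\mathbb E[-Y_b(Z_b-Z_{b-1})]\ge1/2$. For $B\ge2M^2$, summation by parts gives

$$\mathbb E\sum_{b=1}^BZ_{b-1}(Y_b-Y_{b-1})=\mathbb E\Big[Z_BY_B-\sum_{b=1}^BY_b(Z_b-Z_{b-1})\Big]\ge\frac B2-\frac{M^2}2\ge\frac B4. \tag{20}$$

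In each part, we divide the horizon into as many blocks as possible and call their number $B$. Leftover rounds have a zero setpoint, or a zero loss in part (c), and the clairvoyant does nothing in them.

*(a)* Scale so that $P=1$. Block $b$ has $16M$ rounds with $s_t=-Z_{b-1}/M$. The clairvoyant moves its total drift at a constant rate from $\epsilon_{b-1}$ to $\epsilon_b$, where $\epsilon_0=0$, and splits it equally among the loads. Its total adjustment satisfies $|a_t^*|\le1/(8M)$. If $a_t$ is the algorithm's total adjustment, then

$$(s_t-a_t)^2-(s_t-a_t^*)^2\ge\frac{2Z_{b-1}}M(a_t-a_t^*)-\frac1{64M^2}.$$

Let $X_b$ be the algorithm's total drift at the end of block $b$. By (20), $\mathbb ER_T\ge B/(2M)-B/(4M)=B/(4M)$, which is of order $T/\alpha^2$.

*(b)* Scale so that $L=p_k=e_k=1$, and label the loads $0,\dots,M$. Block $b$ consists of three rounds, with $j=Z_{b-1}$. The loads named in a round have response $1$, and all others have response $0$.

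1. Loads $0$ and $j$ respond, and the setpoint is $0$.
2. Load $0$ responds, and the setpoint is $-\epsilon_b$.
3. Load $j$ responds, and the setpoint is $\epsilon_b$.

The clairvoyant plays $(\epsilon_b,-\epsilon_b)$ in the first round. It tracks all three setpoints and ends the block with zero drift.

The algorithm's loss in round $t$ is at least $\beta_t\mathbf 1^{\mathrm T}(\mathbf u_t-\mathbf v_t)$ for any $\beta_t\in[0,1]$. Choose $\beta_t=Z_{b-1}/M$ in the first and third rounds of block $b$. In the second round choose $Z_b/M$, or $0$ if $b=B$.

A load $j\ge1$ always has weight $j/M$ when it responds, so it contributes at least $-\alpha$ in total. Let $X_b$ be the drift of load $0$ after the first round of block $b$. This load contributes $M^{-1}\sum_bZ_{b-1}(Y_b-Y_{b-1})$. For $B\ge4M^3$, (20) gives

$$\mathbb ER_T\ge\frac B{4M}-\alpha M\ge\frac B{8M}.$$

Since $P=M+1$, this is of order $PT/\alpha^2$.

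*(c)* Scale so that $L=P=1$, and let $c_t(1)=1$. Block $b$ has two rounds with $\ell_t(a)=Z_{b-1}a/M$, during which the clairvoyant moves its drift to $\epsilon_b$. Let $X_b$ be the algorithm's drift at the end of the block. Then (20) gives $\mathbb ER_T\ge B/(4M)$, which is of order $T/\alpha$. □

### D. Proof of Proposition 1

The tracking error is at most $2N$ in absolute value. Hence (14) never increases $|x(k)|$ once $\gamma|x(k)|>2N$, and $\alpha\le2N^3+1$. If one load responds and $s_t=N$ in every round, its drift tends to $N/\gamma$. Thus $\alpha\ge N^3$.

If the setpoint is attainable in $\mathcal U_t$, first-order optimality in (14) bounds the absolute tracking error by $\gamma\|\mathbf x_{t-1}\|_\infty$. We build the input from two kinds of stages. The clairvoyant tracks both exactly and ends each with zero drift. Both keep $\|\mathbf x\|_\infty\le N/8+2\le N$, so every error is at most $1/N$.

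*Stage of the first kind.* If some $|x(k)|\ge N/8$, let only load $k$ respond for one round, with setpoint $0$. The rule plays $-\gamma x(k)$ and loses $\gamma^2x(k)^2\ge\gamma/64$. The quantity $\|\mathbf x\|_2^2$ falls by at most $2/\gamma$ times this loss.

*Stage of the second kind.* Otherwise, two loads satisfy $|x(j)-x(k)|\le1/2$. Apply to them the three rounds from the proof of Theorem 2(b), choosing the sign so that the last two rounds push their drifts apart. Afterward, $|x(j)-x(k)|\ge2-2/N\ge7/4$. The sum $x(j)+x(k)$ starts below $N/4$ in absolute value and changes by at most $3/N$. Hence $\|\mathbf x\|_2^2$ rises by at least

$$\frac12\left(\frac{49}{16}-\frac14\right)-\frac34>\frac12.$$

Suppose $n_1$ and $n_2$ stages of the two kinds are completed by round $T$. Then $n_1\le64R_T/\gamma$. Since $\|\mathbf x\|_2^2\le N^3$, we also have $n_2\le2N^3+4R_T/\gamma$. Combining these bounds with $T-2\le n_1+3n_2$ proves the claim. The rule is deterministic, so the input can be fixed in advance. □
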